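\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{The Energy--Latency Frontier of Split Federated Learning:\\ Tight Size Bounds and Fast Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split federated learning (SFL), cut layers are commonly selected by minimizing energy plus $\lambda$ times latency. For $N$ clients and $L$ admissible cut layers, Wei and Chen recently solved this problem in $O(N^2L^2)$ time for one prescribed $\lambda$. However, an operator who wants to choose or change $\lambda$ needs the whole tradeoff. This work determines how many model splittings are needed to cover all weights. We first study two cut layers and show that the worst-case number is $\Theta(N^{3/2})$. We then show that it is $\Theta(N^{3/2}L^2\log N)$ whenever $3\le L\le N^{1/2-\epsilon}$. For three cut layers, the lower bound holds even when all clients share one four-layer model and all costs obey the standard GPU and channel formulas. Finally, we compute the entire frontier exactly in $O(N^{3/2}L^2\log^2(NL))$ time. In the above range, this is within one logarithmic factor of the worst-case output size, and it is below the previous bound for a single point.
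\end{abstract}

\section{Introduction}
Split federated learning (SFL)~\cite{splitfed} lets each client train the first layers of a model and leave the rest to an edge server. The cut layer determines the client's workload, the server's workload and the size of the messages between them. Each round has two synchronization barriers, at which everyone waits for the slowest client. The best cut for one client therefore depends on the cuts of all the others.

Wei and Chen~\cite{weichen} showed that this coupling is tractable. For a fixed weight $\lambda>0$, they minimize energy plus $\lambda$ times latency in $O(N^2L^2)$ time by enumerating the two barrier times. They also observe that varying $\lambda$ produces the supported Pareto-efficient points, but they do not count or enumerate these points. The count is the size of the smallest lookup table that contains an optimal splitting for every weight. It is not evident, because the barrier times need not move monotonically with $\lambda$, so a client can leave a cut and return to it many times. Enumerating barrier times gives only the bound $O(N^3L^3)$.

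This leads to two questions:
\begin{itemize}
\item[]\textbf{Q1:} How many times can the optimal energy--latency pair change as $\lambda$ runs from $0$ to $\infty$?
\item[]\textbf{Q2:} Can all these pairs be found in time close to their worst-case number?
\end{itemize}
Let $K(N,L)$ be that worst-case number. Our contributions are the following.
\begin{itemize}
\item For two cut layers, we prove $K(N,2)=\Theta(N^{3/2})$ (Theorem~\ref{thm:two}).
\item For all $N,L\ge2$, we prove $K(N,L)=O(N^{3/2}L^2\log(NL))$, and we compute the frontier with one further logarithmic factor (Theorems~\ref{thm:upper} and~\ref{thm:time}).
\item We give a matching lower bound for large populations (Theorem~\ref{thm:lower}). For each fixed $\epsilon>0$,
\begin{equation}\label{eq:main}
K(N,L)=\Theta\big(N^{3/2}L^2\log N\big),\qquad 3\le L\le N^{1/2-\epsilon}.
\end{equation}
Thus the logarithm is necessary, and it first appears at three cut layers.
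\item For $L=3$, we attain this order within the hardware and channel model of~\cite{weichen} (Theorem~\ref{thm:physical}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:problem} describe the model and transform the problem. Section~\ref{sec:two} settles the case of two cut layers. Section~\ref{sec:general} gives the general algorithm, Section~\ref{sec:lower} gives the matching constructions, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\textbf{Energy--latency tradeoffs in SFL.}
The closest work is~\cite{weichen}. We use its model, its model-splitting problem, and its observation that fixing both barrier times decouples the clients. Roth and Lampe~\cite{roth} examine an energy--latency frontier for quantized SFL with a cut common to all clients, and Masud \textit{et al.}~\cite{masud} study Pareto fronts of partitioned inference. Ganian \textit{et al.}~\cite{ganian} study makespan minimization in split learning. To our knowledge, the size of the frontier under client-specific cuts has not been studied.

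\textbf{Parametric optimization.}
Counting breakpoints is a classical subject; see the survey~\cite{survey} and the recent polyhedral bounds in~\cite{michini}. The Eisner--Severance method~\cite{eisner} finds $K$ pieces with $O(K)$ calls to a fixed-weight solver, which together with~\cite{weichen} takes $O(KN^2L^2)$ time. Gorski \textit{et al.}~\cite{gorski} enumerate nondominated points when each bottleneck is a separate objective. Here, two bottlenecks and a sum form a single objective.

\textbf{Origins of the techniques.}
Counting pieces through sums and minima is standard. Eppstein~\cite{eppstein} combines it with a quadtree for parametric closure problems, and Hrube\v{s} and Yehudayoff~\cite{hy} relate it to monotone formulas. Our separation step is a $k$-d tree~\cite{bentley}, used as in algorithms for Klee's measure problem~\cite{oy,chan}. Our lower bounds place points on a parabola, as in work on convexly independent subsets of Minkowski sums~\cite{bilka}. They also use the bit-reversal (van der Corput) sequence, a familiar source of logarithmic factors~\cite{wilber}. The main new steps are the treatment of convex kinks and the reuse of the same clients in $\Theta(L^2)$ ranges of weights.

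\section{System Model}\label{sec:model}
\subsection{Stages of a Round}
There are $N\ge2$ clients, each with $L\ge2$ admissible cut layers. A round consists of client forward pass, upload, server computation, download, and client backward pass. Frequencies and powers are prescribed, as in \cite[Sec.~V]{weichen}. An \emph{option} $o=(i,\ell)$ is a client together with one of its cuts, and $n=NL$ is the number of options. Each option has the four positive attributes listed in Table~\ref{tab:notation}.

\begin{table}[h]
\centering
\caption{Attributes of an Option $o$}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$a_o$&Client forward time plus upload time\\
$s_o$&Server computation time\\
$b_o$&Download time plus client backward time\\
$e_o$&Energy of all five stages\\
\bottomrule
\end{tabular}
\end{table}

We call a table of these numbers a \emph{profile}. It is the input of \cite[Algorithm~1]{weichen}. Profiles also describe clients that choose among $L$ combinations of cut, local frequency and transmit power.

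\subsection{Latency and Energy}
A \emph{splitting} $S$ contains one option of each client. Its energy and latency are
\begin{equation}
E(S)=\sum_{o\in S}e_o,\qquad
T(S)=\max_{o\in S}a_o+\sum_{o\in S}s_o+\max_{o\in S}b_o .
\end{equation}

\subsection{Physical Profiles}
A profile is \emph{physical} if all clients have the same layer workloads and message sizes, and its entries follow the formulas of~\cite{weichen}. A computing stage of $Z$ FLOPs at frequency $f$ on client $i$ takes time $Z/(n_if)$ and energy $G_if^2Z/n_i$. The server obeys the same formulas with parameters $n_{\mathrm S},G_{\mathrm S}$. A link has rate $B\log_2(1+P|h|^2/(BN_0))$ and consumes power $P$ while active.

The parameters $n_i,G_i$, the forward and backward frequencies $f_{i,1},f_{i,5}$, the uplink parameters $P_i,h_i$, and the bandwidths $B_i^{\mathrm U},B_i^{\mathrm D}$ may depend on the client. The parameters $n_{\mathrm S},G_{\mathrm S},f_{\mathrm S},P_{\mathrm S},h_{\mathrm S}$ are common to all clients.

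\section{Problem Formulation}\label{sec:problem}
We seek the function
\begin{equation}
\textbf{P}:\qquad F(\lambda)=\min_S\big\{E(S)+\lambda T(S)\big\},\qquad \lambda>0 .
\end{equation}
Evaluating $F$ at one weight is Problem \textbf{P3} of~\cite{weichen}. The function is concave and piecewise linear. The intercepts and slopes of its pieces are the extreme supported Pareto points $(E,T)$, which we call the \emph{frontier}. Formally, $K(N,L)$ is the maximum number of pieces of $F$ over all profiles.

A \emph{kink} of a continuous piecewise-linear function is a point where its slope changes. The kink is \emph{concave} if the slope drops and \emph{convex} otherwise.

\subsection{Problem Transformation}
Rank the options by $a_o$ and by $b_o$, breaking ties arbitrarily, and let $p_o,q_o\in\{1,\dots,n\}$ be the two ranks. Let $\alpha_x$ be the $a$-value of rank $x$ and $\beta_y$ the $b$-value of rank $y$. Option $o$ has the cost line $c_o(\lambda)=e_o+\lambda s_o$. It is \emph{available} at $(x,y)$ if $p_o\le x$ and $q_o\le y$.

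Give every client a dummy line $M(1+\lambda)$ that is always available, where $M$ exceeds every $E(S)$ and $T(S)$. Let $V_i(x,y)$ be the minimum of the lines of client $i$ available at $(x,y)$. Then, as functions of $\lambda$,
\begin{equation}\label{eq:grid}
F=\min_{x,y}J(x,y),\qquad J(x,y)=\lambda(\alpha_x+\beta_y)+\sum_iV_i(x,y).
\end{equation}
Indeed, a splitting whose largest ranks are $(x,y)$ costs at least $J(x,y)$. Conversely, $J(x,y)$ either uses a dummy line and exceeds $F$, or is at least the cost of the splitting formed by its minimizing options.

We work with the differences
\[
u(x,y)=J(x,y)-J(x-1,y),\qquad v(x,y)=J(x,y)-J(x,y-1),\qquad w(x,y)=u(x,y)-u(x,y-1).
\]

\begin{lemma}[Sparsity of Differences]\label{lem:sparse}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $y$, the functions $u(x,y)$ have at most $4n$ kinks in total. The same holds for $v(x,y)$ with $x$ fixed.
\item[(b)] At most $NL^2$ of the functions $w(x,y)$ are nonzero, and they have at most $8NL^2$ kinks in total.
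\item[(c)] For fixed $\lambda$, a rectangle with $k_1$ columns and $k_2$ rows contains at most $2k_1+k_2$ points with $w(x,y)(\lambda)\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $y$ and a client. As $x$ increases, at most $L$ lines are inserted into its lower envelope. Inserting $c$ into $V$ changes the envelope by $\min\{0,c-V\}$. This difference has kinks only at the endpoints of the interval $\{c<V\}$ and at the kinks of $V$ inside it. The latter disappear from the envelope, and new kinks of the envelope arise only at the endpoints. Hence there are at most $2L$ kinks of each kind. Each $u(x,y)$ is a linear function plus at most one such difference.

(b) Let $p_o=x$ and $q_{o'}=y$. Then $w(x,y)=0$ unless $o$ and $o'$ belong to the same client $i$. For each of that client's $L$ values of $y$, applying the count in (a) to rows $y$ and $y-1$ gives at most $8L$ kinks.

(c) The case $o=o'$ occurs once per column. If $o\ne o'$, then $w(x,y)=0$ unless both options are available at $(x,y)$. In that case, with $V=V_i(x-1,y-1)$,
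\[
w(x,y)=\min\{V,c_o,c_{o'}\}-\min\{V,c_o\}-\min\{V,c_{o'}\}+V=\big(V-\max\{c_o,c_{o'}\}\big)^+ .
\]
Suppose this is positive at $\lambda$ and $c_o(\lambda)\ge c_{o'}(\lambda)$. Then $y$ is the least $q$-rank among the options of client $i$ with $p$-rank below $x$ and cost at most $c_o(\lambda)$. So $x$ determines $y$. If $c_o(\lambda)<c_{o'}(\lambda)$, then symmetrically $y$ determines $x$.
\end{proof}

\subsection{Recursion over Rectangles}
Restrict all functions to an open interval $\Lambda$ of weights. The \emph{terms} of a grid rectangle $R=[x_0,x_1]\times[y_0,y_1]$ are
\[
u(x,y_0),\qquad v(x_0,y),\qquad w(x,y)\qquad(x_0<x\le x_1,\ y_0<y\le y_1),
\]
omitting those that vanish identically on $\Lambda$. Terms of the third kind are \emph{inner}. Each term is located at its argument. By telescoping, $J(z)-J(x_0,y_0)$ is the sum of the terms located at points coordinatewise at most $z$, for every $z\in R$.

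Let $W(R)$ be the total number of linear pieces of the terms. Put
\[
F_R=\min_{z\in R}J(z)-J(x_0,y_0),
\]
and let $\kappa(R)$ be the number of concave kinks of $F_R$. If $R$ is divided into rectangles $R',R''$ with lower-left corners $z'=(x_0,y_0)$ and $z''$, then
\begin{equation}\label{eq:merge}
F_R=\min\big\{F_{R'},\ J(z'')-J(z')+F_{R''}\big\}.
\end{equation}
If $R$ has no inner terms, then its bottom row $R_1$ and left column $R_2$ satisfy
\begin{equation}\label{eq:leaf}
F_R=F_{R_1}+F_{R_2},\qquad W(R)=W(R_1)+W(R_2),\qquad \kappa(R)\le\kappa(R_1)+\kappa(R_2).
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
In \eqref{eq:merge}, $\kappa(R)\le\kappa(R')+\kappa(R'')+2W(R)$.
\end{lemma}
\begin{proof}
If $W(R)=0$, then $F_R=0$. Otherwise, the kinks of the terms divide $\Lambda$ into at most $W(R)$ intervals. On each interval, all differences between values of $J$ on $R$ are affine, so both arguments of \eqref{eq:merge} are concave. The minimum of two concave functions has at most as many pieces as the two together. Thus each interval contributes at most one additional kink, and so does each dividing point.
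\end{proof}

\begin{lemma}[Separation]\label{lem:kd}
Suppose $R$ has at most $k$ inner terms, where $k\ge1$. Then $R$ has a recursive binary partition of depth at most $1+\log_2k$ whose leaves have no inner terms, and in which the sum of $W$ over all nodes is $O(\sqrt k\,W(R))$.
\end{lemma}
\begin{proof}
Divide alternately in $x$ and $y$. A division in $x$ separates $x<x^*$ from $x\ge x^*$, where $x^*$ is a median abscissa of the current inner terms. Terms with abscissa $x^*$ are inner in neither child, so each child has at most half the inner terms. This gives the depth bound.

Consider a node $R'=[x_0',x_1']\times[y_0',y_1']$. Its inner terms are terms of $R$, and its other terms are
\[
u(x,y_0')=u(x,y_0)+\sum_{y_0<y\le y_0'}w(x,y),\qquad
v(x_0',y)=v(x_0,y)+\sum_{x_0<x\le x_0'}w(x,y).
\]
A term of $R$ located at $(x,y)$ is therefore used at most once in $R'$, and only if $x_0'<x\le x_1'$ or $y_0'<y\le y_1'$. A division in $x$ passes the first condition to at most one child, and a division in $y$ does the same for the second. So the term is used in at most $2\cdot2^{\lceil d/2\rceil}$ nodes of depth $d$. Summing over $d$ gives $O(\sqrt k)$ uses.
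\end{proof}

\subsection{Designing Profiles}
For the lower bounds, we prescribe levels $0<\alpha_0<\alpha_1<\cdots$ and $0<\beta_0<\beta_1<\cdots$. To \emph{place a line at} $(x,y)$ is to create an option with that cost line, $a_o=\alpha_x$ and $b_o=\beta_y$. The option is available at all points coordinatewise at least $(x,y)$. Every client will have an option at the origin, so \eqref{eq:grid} holds on this grid without dummy lines.

Adding a function of $\lambda$ alone to $J$ does not affect its minimizers, and we ignore such functions. In particular, lines may have arbitrary real coefficients, since adding a common line makes them positive. We can increase $L$ by duplicating options, and increase $N$ by adding clients with all options at the origin.

\begin{lemma}[Counting]\label{lem:count}
If $J$ has a unique minimizer at each of $\lambda_1<\dots<\lambda_K$, and consecutive minimizers differ, then $F$ has at least $K$ pieces.
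\end{lemma}
\begin{proof}
If $F$ were affine on $[\lambda_j,\lambda_{j+1}]$, a splitting optimal at the midpoint would be optimal throughout. Its pair of barrier levels would then minimize $J$ at both ends, a contradiction.
\end{proof}

\section{Special Case: Two Cut Layers}\label{sec:two}
\subsection{A Parabola on the Grid}
Fix integers $m,\nu\ge2$. Write the points of the grid $\{0,\dots,m\nu-1\}^2$ as
\[
(\xi,\eta)=(I\nu+r,\ I'\nu+r'),\qquad 0\le I,I'<m,\quad 0\le r,r'<\nu .
\]
Call a point \emph{balanced} if $r=r'$. With $\delta=I/(2m)$ and $\delta'=I'/(2m^2)$, define
\begin{equation}\label{eq:Q}
\sigma=r+r'+\delta+\delta',\qquad
Q=(2r^2+4r\delta+\delta^2)+(2r'^2+4r'\delta'+\delta'^2)+\frac{II'}{2m^3}.
\end{equation}
Only the product $II'$ involves both coordinates, and it is a sum of fewer than $m^2$ quadrant indicators:
\begin{equation}\label{eq:product}
II'=\sum_{1\le j,k<m}\ind{\xi\ge j\nu,\ \eta\ge k\nu}.
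\end{equation}

\begin{lemma}[Balanced Points]\label{lem:parabola}
Each of the $m^2\nu$ balanced points $z$ is the unique minimizer of $Q-2\sigma(z)\sigma$. Their values $\sigma(z)$ are distinct and lie in $[0,2\nu-1)$.
\end{lemma}
\begin{proof}
Expanding \eqref{eq:Q} gives $Q-\sigma^2=(r-r')(r-r'+2\delta-2\delta')$. Since $|2\delta-2\delta'|<1$, this is zero at balanced points and positive elsewhere. At a balanced point, $\sigma=2r+(Im+I')/(2m^2)$, which determines $r,I,I'$. Finally,
\[
Q-2\sigma(z)\sigma=(Q-\sigma^2)+(\sigma-\sigma(z))^2-\sigma(z)^2 .\qedhere
\]
\end{proof}

\subsection{Frontier Size}
\begin{theorem}[Two Cut Layers]\label{thm:two}
$K(N,2)=\Theta(N^{3/2})$.
\end{theorem}
\begin{proof}
\textit{1) Upper bound.} Let $R$ be the whole grid and $\Lambda=(0,\infty)$. Since $J(1,1)$ is affine, $F$ has $\kappa(R)+1$ pieces. By Lemma~\ref{lem:sparse}, $W(R)=O(N)$. Hence the sum of $W$ over the partition of Lemma~\ref{lem:kd} is $O(N^{3/2})$.

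Every $u(x,y)$ is concave. Indeed, a client's envelope changes either from the dummy line to one line, or from one line to the minimum of that line and another. A row with terms $u_1,\dots,u_k$, from left to right, has envelope
\[
\min\{0,\,u_1+\min\{0,\,u_2+\cdots+\min\{0,u_k\}\cdots\}\}.
\]
All subexpressions are concave, and each minimum adds at most one kink. So $\kappa\le W$ for every row, and likewise for every column. Equation \eqref{eq:leaf} and Lemma~\ref{lem:merge} now give $\kappa(R)=O(N^{3/2})$.

\textit{2) Lower bound.} Take $\nu=m$, $x=\xi$ and $y=m^2-1-\eta$. We realize $J=Q-(\lambda-1)\sigma$ for $1\le\lambda\le4m$. Reversing the second coordinate changes the sign of the quadrant terms in \eqref{eq:product}. Thus the target has the form
\[
\sum_{j=1}^x\varphi_j(\lambda)+\sum_{k=1}^y\psi_k(\lambda)-\frac1{2m^3}\sum_{1\le j,k<m}\ind{x\ge jm,\ y\ge km},
\]
with affine $\varphi_j,\psi_k$.

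A client with the zero line at the origin and a line $c\le0$ at $z$ contributes $c\,\ind{(x,y)\ge z}$. Set $\alpha_x=M(x+1)$ and $\beta_y=M(y+1)$. Use one such client for each line $\varphi_j-M\lambda$ at $(j,0)$, each line $\psi_k-M\lambda$ at $(0,k)$, and each constant $-1/(2m^3)$ at $(jm,km)$. For large $M$, all these lines are nonpositive on $[1,4m]$. There are fewer than $3m^2$ clients, and Lemmas~\ref{lem:count} and~\ref{lem:parabola} give at least $m^3$ pieces.
\end{proof}

\section{Frontier Computation for General Cut Layers}\label{sec:general}
\subsection{Solution Approach}
Two difficulties arise for general $L$. First, a new option can remove a kink from a client's envelope, so the differences need not be concave. We handle this by halving rows and columns, at a logarithmic cost. Second, applying Lemma~\ref{lem:kd} to all $NL^2$ inner terms would cost $N^{3/2}L^3$. By Lemma~\ref{lem:sparse}(c), however, few of them are nonzero at any one weight. Algorithm~\ref{alg:frontier} exploits this by also dividing the weight axis.

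\begin{algorithm}[h]
\caption{Exact Computation of the Energy--Latency Frontier}\label{alg:frontier}
\KwIn{A profile $\{a_o,b_o,s_o,e_o\}$.}
\KwOut{All pieces of $F$, each with a minimizing grid point.}
Rank the options and compute the terms of the whole grid on $(0,\infty)$\;
Halve the grid alternately in $x$ and $y$, $\lceil\log_2L\rceil$ times in each direction, obtaining \emph{blocks}\;
For each block, sort the kinks of its terms with multiplicity, and cut $(0,\infty)$ at every $N$th kink, obtaining open \emph{windows}\;
For each block and each of its windows, apply Lemma~\ref{lem:kd}\;
Replace each leaf by its bottom row and left column, and halve these until no terms remain\;
Compute the functions $F_R$ from the bottom up, using \eqref{eq:merge}, \eqref{eq:leaf} and concatenation of windows\;
\Return{$J(1,1)+F_R$, where $R$ is the whole grid}\;
\end{algorithm}

\subsection{Frontier Size and Complexity}
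\begin{theorem}[Upper Bound]\label{thm:upper}
For all $N,L\ge2$, $K(N,L)=O\big(N^{3/2}L^2\log(NL)\big)$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the sum of $W$ over all nodes of the recursion in Algorithm~\ref{alg:frontier}, each taken on its own interval of weights. By Lemma~\ref{lem:merge} and \eqref{eq:leaf}, the number of kinks of $F$ is at most $2\Sigma$ plus the number of windows.

\textit{1) Blocks.} Each level of Step~2 partitions the grid by fewer than $2L$ horizontal strips and fewer than $2L$ vertical strips. Within one horizontal strip, all $u$-terms lie in the same row, so they have at most $5n$ pieces by Lemma~\ref{lem:sparse}(a). The same holds for $v$-terms in a vertical strip. The inner terms have at most $9NL^2$ pieces by Lemma~\ref{lem:sparse}(b). Hence each of the $O(\log L)$ levels contributes $O(NL^2)$ to $\Sigma$. There are fewer than $4L^2$ blocks, and their sides are at most $N$.

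\textit{2) Windows.} A block $R$ has at most $1+W(R)/N$ windows, so there are $O(L^2)$ windows in total. Fix one of them. It contains fewer than $N$ kinks of terms. Choose a weight in it at which none of the kink-free terms is zero. By Lemma~\ref{lem:sparse}(c), at most $3N$ kink-free terms are inner. On this window, the block therefore has at most $4N$ inner terms and $2N$ other terms, and $W\le7N$. By Lemma~\ref{lem:kd}, Step~4 contributes $O(N^{3/2})$ per window.

\textit{3) Rows and columns.} Halving a row or column does not increase the sum of $W$. Step~5 has $O(\log n)$ levels, so it contributes $O(N^{3/2}\log n)$ per window.

Altogether, $\Sigma=O(N^{3/2}L^2\log n)$.
\end{proof}

\begin{theorem}[Complexity of Algorithm~\ref{alg:frontier}]\label{thm:time}
Algorithm~\ref{alg:frontier} computes the frontier with $O\big(N^{3/2}L^2\log^2(NL)\big)$ arithmetic operations and comparisons. From its output, a splitting attaining any frontier point is recovered in $O(NL)$ time.
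\end{theorem}
\begin{proof}
For each client and each of its $L$ values of $y$, perform the insertions of Lemma~\ref{lem:sparse}(a), keeping the envelope in a balanced search tree. This yields all terms of the whole grid in $O(NL^2\log n)$ time. The terms of a child rectangle are sums of disjoint sets of terms of its parent $R$, so sorting their kinks produces them in $O(W(R)\log n)$ time. In Step~3, one sweep distributes the nonzero pieces among the windows, and each window receives $O(N)$ of them. The downward pass thus takes $O(N^{3/2}L^2\log^2n)$ time.

In the upward pass, store $F_R$ as a sorted list of segments, broken at its own kinks and at the kinks of the terms of $R$. On each segment, $F_R$ and all functions $J(z)-J(x_0,y_0)$, $z\in R$, are affine. A point that minimizes at one interior weight therefore minimizes on the entire segment, and we store one such point as its label. Convex kinks of $F_R$ occur only at kinks of terms, so the list has length at most $\kappa(R)+W(R)+1$.

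Each operation in Step~6 takes time linear in $W(R)$ and the lengths of its input lists. Nodes of equal depth have disjoint subtrees. By the summation in Theorem~\ref{thm:upper}, their lists have total length $O(N^{3/2}L^2\log n)$. The depth is $O(\log n)$, which gives the time bound.

Finally, take a weight in the interior of an output segment, and let every client choose a cheapest option available at the segment's label. The resulting splitting is optimal at that weight. Its line lies above $F$ and touches it there, so it coincides with the piece.
\end{proof}

\textbf{A single weight.} Lemma~\ref{lem:sparse}(c) also reduces the fixed-weight bound of~\cite{weichen} to $O(NL\log(NL))$. Its proof identifies at most $3n$ candidate locations of nonzero inner terms. These locations, and the values of $V_i$ around them, are dominance-minimum queries among one client's options. They can be answered offline in $O(L\log L)$ time per client. Now sweep $y$ and keep the values $J(x,y)$ in a segment tree over $x$ that reports their minimum. Each of the $O(n)$ terms requires one range addition.

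\section{Matching Lower Bounds}\label{sec:lower}
We first modify the parabola to gain a logarithmic factor. We then replay the resulting objective $\Theta(L^2)$ times with the same clients. Finally, we realize it with physical parameters.

\subsection{A Template with Many Minimizers}
\begin{lemma}[Template]\label{lem:template}
Let $2\le\nu\le m$ be powers of two. There is a function on $\{0,\dots,m\nu-1\}^2\times[0,m)$ of the form
\begin{equation}\label{eq:template}
\Phi(\xi,\eta,\tau)=\sum_{j=1}^{\xi}\varphi_j(\tau)+\sum_{k=1}^{\eta}\psi_k(\tau)+\omega\sum_{1\le j,k<m}\ind{\xi\ge j\nu,\ \eta\ge k\nu},\qquad\omega>0,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] Each $\varphi_j$ and $\psi_k$ is an affine function plus a right-continuous step function. There are at most $4m^2$ jumps in total, all at positive integers.
\item[(b)] At an increasing sequence of at least $m^3(1+\frac12\log_2\nu)$ sample values of $\tau$, the minimizer of $\Phi$ is unique, and consecutive minimizers differ.
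\item[(c)] Every sample has fractional part below $1-1/(2\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\operatorname{rev}(t)\in\{0,\dots,\nu-1\}$ be obtained by reversing the $\log_2\nu$ low-order bits of $t$. Define
\[
D(r,t)=\nu\,\big|\{0\le t'<t:\operatorname{rev}(t')<r\}\big|-tr .
\]
With $t=\lfloor\tau\rfloor$ and the notation of \eqref{eq:Q}, put
\[
\Phi=D(r,t)+D(r',t)-(\tau-t)\sigma+\frac{Q}{4\nu}.
\]
By \eqref{eq:product}, this has the form \eqref{eq:template} with $\omega=1/(8\nu m^3)$.

\textit{1) Jumps.} Up to a quantity independent of $\tau$,
\[
\Phi(\xi,0,\tau)=\nu\,\big|\{0\le t'<t:\operatorname{rev}(t')<r\}\big|-\tau(r+\delta)+t\delta .
\]
If $\nu$ does not divide $j$, then $\varphi_j$ jumps at $t$ only when $\operatorname{rev}(t-1)=(j\bmod\nu)-1$. This happens at most $m/\nu$ times. Each of the other $m-1$ functions $\varphi_j$ has fewer than $m$ jumps. So the $\varphi_j$ have at most $2m^2$ jumps in total, and the same holds for the $\psi_k$.

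\textit{2) Ties in $D$.} Let $g=\gcd(t,\nu)$. The integers $0,\dots,t-1$ form $t/g$ consecutive runs of length $g$. On each run, $\operatorname{rev}$ takes all $g$ values of one residue class modulo $\nu/g$. Hence any $\nu/g$ consecutive elements of $\{0,\dots,\nu-1\}$ receive exactly $t/g$ values, counted with multiplicity. It follows that $D(r+\nu/g,t)=D(r,t)$. Thus $D(\cdot,t)$ has at least $g$ minimizers in $\{0,\dots,\nu-1\}$.

\textit{3) Samples.} For each integer $0\le t<m$ and each balanced point $z$ whose digit $r$ minimizes $D(\cdot,t)$, take the sample $\tau=t+\sigma(z)/(2\nu)$. It satisfies (c), and at this sample
\[
\Phi=D(r,t)+D(r',t)+\frac{Q-2\sigma(z)\sigma}{4\nu}.
\]
The point $z$ minimizes all three summands, and it is the only minimizer of the last one by Lemma~\ref{lem:parabola}. Samples with the same $t$ have distinct minimizers. The first of them has $I=0$ and the last has $I=m-1$, so the minimizer also changes when $t$ does. The number of samples is at least
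\[
m^2\sum_{t=0}^{m-1}\gcd(t,\nu)=m^2\cdot\frac m\nu\Big(\nu+\frac\nu2\log_2\nu\Big).\qedhere
\]
\end{proof}

By (c), a jump at $t$ can be replaced by a linear ramp of any length at most $1/(2\nu)$ ending at $t$, without changing $\Phi$ at the samples. We use this freedom to make the template continuous.

\subsection{Reusing Clients across Ranges of Weights}
The idea is that $H$ parallel lines cross $H$ other parallel lines at $H^2$ weights. A client with $O(H)$ options can therefore play the same role in $H^2$ copies of the template.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ such that, for $L\ge3$ and $N\ge CL^2$,
\[
K(N,L)=\Omega\big(N^{3/2}L^2\log(N/L^2)\big).
\]
Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:main}.
\end{theorem}
\begin{proof}
Take a continuous template and rescale $\tau$ to $[0,1]$. Its functions $\varphi_j,\psi_k$ have $O(m^2)$ pieces in total. Put $H=\lfloor L/3\rfloor$ and $X=m\nu$. For $0\le A,B<H$, let \emph{block} $(A,B)$ consist of the points $(x,y)=(AX+\xi,\,BX+\eta)$ with $0\le\xi,\eta<X$. Assign to it the \emph{window}
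\[
\lambda=\theta_{AB}+\tau,\qquad 0\le\tau\le1,\qquad \theta_{AB}=2H(A+1)-2B .
\]
The $\theta_{AB}$ are distinct positive even integers, so the windows are disjoint. We arrange that, in each window, $J$ is minimized only in the corresponding block and equals $\Phi$ there, up to a function of $\lambda$.

\textit{1) Clients shared by all blocks.} Define the lines $U_A(\lambda)=\lambda-2H(A+1)$ and $U'_B(\lambda)=-2B$. In window $(A,B)$ we have $U_A-U'_B=\tau$. For parameters $1\le j,k<X$ and $0\le t_1<t_2\le1$, consider three types of client. A client has the listed options for \emph{every} $A$ and $B$, so it has $3H\le L$ options.
\[
\begin{array}{llll}
\text{Type 1:}&U_A-t_1\text{ at }(AX,0),&U_A-t_2\text{ at }(AX+j,0),&U'_B\text{ at }(0,BX);\\[2pt]
\text{Type 2:}&U_A\text{ at }(AX,0),&U'_B+t_2\text{ at }(0,BX),&U'_B+t_1\text{ at }(0,BX+k);\\[2pt]
\text{Type 3:}&U_A-2\text{ at }(AX+j,0),&U'_B\text{ at }(0,BX),&U'_B-1\text{ at }(0,BX+k).
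\end{array}
\]
Consider block $(A,B)$ during its window. Options with a larger index are unavailable. Lowering an index raises a line by at least $2$, so options with a smaller index do not improve the minimum. For the first option of Type~3, this follows from $U_{A-1}-2\ge U'_B$. With $\rho(\tau)=\min\{\max\{\tau,t_1\},t_2\}$, the value of $V_i-U'_B$ is therefore
\[
\begin{array}{ll}
\text{Type 1:}&\min\{0,\tau-t_1\}+(\rho(\tau)-t_2)\,\ind{\xi\ge j};\\[2pt]
\text{Type 2:}&\min\{\tau,t_2\}+(t_1-\rho(\tau))\,\ind{\eta\ge k};\\[2pt]
\text{Type 3:}&(\tau-2)\,\ind{\xi\ge j}-\ind{\eta\ge k}+\ind{\xi\ge j,\ \eta\ge k}.
\end{array}
\]

All lines of a client may be multiplied by a common nonnegative factor. After subtracting its least slope, each $\varphi_j$ is a constant plus a nonnegative combination of ramps $\rho$, one per piece. After subtracting its greatest slope, each $\psi_k$ is a constant minus such a combination. Type~3 supplies the quadrant terms of \eqref{eq:template}. Hence $O(m^2)$ clients produce, in every block during its window,
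\[
\Phi(\xi,\eta,\tau)-\sum_{j=1}^{\xi}\tilde\varphi_j(\tau)-\sum_{k=1}^{\eta}\tilde\psi_k(\tau),
\]
where the functions $\tilde\varphi_j,\tilde\psi_k$ are affine.

\textit{2) Correction and block selection.} We add $\sum_{x'=1}^x\hat\varphi_{x'}(\lambda)+\sum_{y'=1}^y\hat\psi_{y'}(\lambda)$, prescribed as follows.
\begin{itemize}
\item For $1\le j,k<X$, let $\hat\varphi_{AX+j}(\theta_{AB}+\tau)=\tilde\varphi_j(\tau)$ and $\hat\psi_{BX+k}(\theta_{AB}+\tau)=\tilde\psi_k(\tau)$. Each of these functions is prescribed on $H$ windows.
\item For $A\ge1$, let $\hat\varphi_{AX}$ equal $-M_1$ on the windows $(A',B')$ with $A'\ge A$, and $M_1$ on the other windows. For $B\ge1$, define $\hat\psi_{BX}$ in the same way with the condition $B'\ge B$. Along the weight axis, each of these functions changes sign at most $2H$ times.
\end{itemize}
Linear interpolation extends each function continuously to $[2,2H^2+1]$ with $O(H)$ kinks. The first rule cancels the affine errors, since functions belonging to earlier blocks add the same amount throughout the current block. The second rule is constant on each block and favors the intended block by at least $M_1$. For large $M_1$, all minimizers lie in that block.

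\textit{3) Realizing the added functions.} Set $\alpha_x=M(x+1)$ and $\beta_y=M(y+1)$. The barrier cost then adds $M\lambda$ at each step in $x$, so clients must supply the increment $\hat\varphi_{x'}-M\lambda$ at $x'$. Write $\hat\varphi_{x'}$ as a sum of $O(1)$ functions with at most $H$ kinks each. Write each summand as a difference of two concave functions with at most $H+1$ pieces each. Distributing $-M\lambda$ evenly among all these functions expresses $\hat\varphi_{x'}-M\lambda$ as a sum of $O(1)$ differences $Y-Y'$ of concave functions. For large $M$, we have $Y\le0\le Y'$ on $[2,2H^2+1]$.

A client with the zero line at the origin and the lines of $Y$ at $(x',0)$ contributes $Y\ind{x\ge x'}$. A client with the lines of $Y'$ at the origin and the zero line at $(x',0)$ contributes $Y'-Y'\ind{x\ge x'}$. Both have at most $H+2\le L$ options. The second coordinate is treated in the same way. This step uses $O(HX)$ clients.

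\textit{4) Counting.} The construction has at most $C_0(m^2+Hm\nu)$ clients, for an absolute constant $C_0$. By Lemmas~\ref{lem:count} and~\ref{lem:template}, $F$ has at least $H^2m^3(1+\frac12\log_2\nu)$ pieces. Let $m$ be the largest power of two with $2C_0m^2\le N$, and let $\nu$ be the largest power of two with $\nu\le m/H$. For large $C$ we have $\nu\ge2$, $m=\Theta(\sqrt N)$ and $\nu=\Theta(\sqrt N/L)$, which gives the bound.
\end{proof}

\subsection{Recovering Physical Parameters}
Physical profiles are much more restricted than general ones. For example, the slope $s_o$ depends only on the cut and not on the client. For three cuts, these restrictions do not change the worst-case order.

\begin{theorem}[Physical Profiles]\label{thm:physical}
Consider the four-layer model with unit forward and backward workload in each layer, cuts $\ell\in\{1,2,3\}$, and message size $d(\ell)=10-\ell^2$ in both directions. The largest frontier among its physical profiles with $N$ clients has $\Theta(N^{3/2}\log N)$ points.
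\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, we realize a positive multiple of the template with $\nu=m$, $(x,y)=(\xi,\eta)$ and $\lambda=m+\tau\in[m,2m]$. Set $n_{\mathrm S}f_{\mathrm S}=2$, so that cut $\ell$ has server time $4-\ell$.

\textit{1) Attainable times.} Let $\chi_i^{\mathrm U},\chi_i^{\mathrm D}$ be the reciprocals of the link rates of client $i$. For $k\in\{1,2,3\}$, choosing $1/(n_if_{i,1})=2k\chi_i^{\mathrm U}$ gives
\[
a_{(i,\ell)}=\chi_i^{\mathrm U}\big(10+k^2-(\ell-k)^2\big).
\]
This is largest at $\ell=k$, and the other two values are at most $18/19$ of the largest. Suppose all levels $\alpha_x$ lie in $[\alpha_0,\frac{19}{18}\alpha_0]$. Then any one chosen cut can receive any level $\alpha_x$, while the other two have times at most $\alpha_0$. Independently, $f_{i,5}$ and $\chi_i^{\mathrm D}$ do the same for the levels $\beta_y$.

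\textit{2) Attainable cost lines.} The energy of cut $\ell$ is $\gamma_i\ell+\pi_id(\ell)+\gamma_{\mathrm S}(4-\ell)$, where
\[
\gamma_i=\frac{G_i(f_{i,1}^2+f_{i,5}^2)}{n_i},\qquad
\pi_i=P_i\chi_i^{\mathrm U}+P_{\mathrm S}\chi_i^{\mathrm D},\qquad
\gamma_{\mathrm S}=\frac{2G_{\mathrm S}f_{\mathrm S}^2}{n_{\mathrm S}} .
\]
The client's three lines thus satisfy
\[
c_2-c_1=\mu_1-\lambda,\qquad c_3-c_2=\mu_2-\lambda,\qquad
\mu_1=\gamma_i-\gamma_{\mathrm S}-3\pi_i,\qquad \mu_2=\mu_1-2\pi_i .
\]
Any real pairs $\mu_1>\mu_2$, one per client, are attainable simultaneously with the times already chosen. Take $P_{\mathrm S}$ small and $G_{\mathrm S}$ large, and solve for positive $P_i$ and $G_i$. Then choose $h_i$ to obtain the required uplink rate. As $B_i^{\mathrm D}$ varies, the downlink rate takes every value in $(0,P_{\mathrm S}|h_{\mathrm S}|^2/(N_0\ln2))$. A large common $h_{\mathrm S}$ therefore permits all required downlink rates.

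Include an \emph{anchor} client whose third cut has times exactly $(\alpha_0,\beta_0)$. Make its $\mu_1,\mu_2$ so negative that every optimal splitting for $\lambda\in[m,2m]$ uses this cut. Rounding all smaller times up to $\alpha_0$ and $\beta_0$ then leaves $F$ unchanged on $[m,2m]$. So we may treat the options as placed on the grid.

\textit{3) Four types of client.} In the following table, $t\in[m,2m]$, $\mathbf 1_z$ abbreviates $\ind{(x,y)\ge z}$, and cuts not mentioned are at the origin. The last column is $V_i$ on $[m,2m]$, up to a function of $\lambda$.
\[
\begin{array}{llll}
&\text{Placement}&(\mu_1,\mu_2)&\text{Contribution}\\ \hline
\text{(i)}&\text{cut 3 at }z&\mu_2<\mu_1<m&(\mu_2-\lambda)\mathbf 1_z\\[2pt]
\text{(ii)}&\text{cut 3 at }z&(t,\,-t)&\big((\lambda-t)^+-2\lambda\big)\mathbf 1_z\\[2pt]
\text{(iii)}&\text{cut 3 at }z&(3m,\,2t-3m)&-2(\lambda-t)^+\mathbf 1_z\\[2pt]
\text{(iv)}&\text{cut 3 at }(j,0),\ \text{cut 2 at }(0,k)&(0,\,-1)&\lambda\mathbf 1_{(j,k)}-(1+2\lambda)\mathbf 1_{(j,0)}-\lambda\mathbf 1_{(0,k)}
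\end{array}
\]
To verify the table, note that $c_3<c_2<c_1$ in (i) and (iv). In (ii), $c_3-\min\{c_1,c_2\}=\max\{-2\lambda,-t-\lambda\}<0$. In (iii), $c_2>c_1$ and $c_3-c_1=2(t-\lambda)$.

\textit{4) Assembly.} Multiply the template by $\varepsilon>0$ so small that $\varepsilon\omega<1$, all jumps have size at most $1/m$, and the affine parts of $\varepsilon\varphi_j$ and $\varepsilon\psi_k$, written in $\lambda$, have coefficients in $[-\frac12,\frac12]$. Replace each jump by a ramp of slope $\pm2$. Its length is at most $1/(2m)$, so the samples are unaffected.

Each ramp has the form $2(\lambda-t)^+-2(\lambda-t')^+$. It is supplied by two clients of type (ii) and one of type (iii), with $z=(j,0)$ or $z=(0,k)$. Each quadrant term is supplied by a client of type (iv) and a client of type (i) with $\mu_2=\varepsilon\omega$.

It remains to supply an affine increment $\zeta_j+\zeta_j'\lambda$ at each abscissa $j\ge1$. Let $k_j$ be the number of clients of types (ii) and (iv) that left an affine contribution at $(j,0)$. These contributions are $-2\lambda$ or $-1-2\lambda$, so $\zeta_j<k_j+1$ and $\zeta_j'\ge-\frac12$. Add $k_j+1$ clients of type (i) at $(j,0)$ with $\mu_2=\zeta_j/(k_j+1)<1$, and set
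\[
\alpha_j-\alpha_{j-1}=\zeta_j'+k_j+1>0 .
\]
These clients and the barrier cost together contribute exactly $\zeta_j+\zeta_j'\lambda$. Treat the ordinates in the same way, where the leftover contributions are $-2\lambda$ or $-\lambda$. Finally, choose $\alpha_0$ and $\beta_0$ large enough for part 1).

The profile has $O(m^2)$ clients and can be padded with further anchors. By Lemmas~\ref{lem:count} and~\ref{lem:template}, its frontier has at least $m^3(1+\frac12\log_2m)$ points. Taking $m=\Theta(\sqrt N)$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The worst-case energy--latency frontier of model splitting has $\Theta(N^{3/2})$ points for two cut layers and $\Theta(N^{3/2}L^2\log N)$ points for $3\le L\le N^{1/2-\epsilon}$. It can be computed exactly in time within logarithmic factors of these bounds.

The lower bounds use finely tuned parameters and do not describe typical deployments. They are proved for general profiles, and for physical profiles when $L=3$. We have not determined the exact order when $L$ is comparable to or larger than $\sqrt N$, or the dependence on $L$ for physical profiles. The frontier under continuous frequency and power control also remains open.

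\end{document}
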